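# Asynchronous BFGS Has the Delay Margin of Newton's Method, Unless It Resonates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous stochastic quasi-Newton method AsySQN, threads write stale variance-reduced steps using a matrix that is frozen for an epoch and then corrected by one secant pair. Existing guarantees take a step size so small that no epoch can be unstable. We ask whether the BFGS update removes an instability by itself. With full memory and exact pairs it does, unless the thread schedule has a *resonance*: a mode that returns to its starting value at the end of every epoch. Without resonance, the method converges linearly on a quadratic from every initial point and matrix exactly when asynchronous Newton does, and it attains Newton's rate. On smooth strongly convex problems, convergence is local in the point and global in the matrix. With a resonance, the iterates can converge to a non-minimizer of a strongly convex quadratic from an open set of starts. This happens whenever an explicit number $\Theta$ exceeds one, which includes all small step sizes. In the plane this threshold is sharp.

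## 1. Introduction

Quasi-Newton methods are attractive for large, ill-conditioned learning problems because they estimate curvature from gradients. Stochastic versions update the matrix at intervals [2], and variance reduction [3] gives them a linear rate [4, 5, 6]. Tong, Liang, Cai, Zhu and Bi [1] run the inner loop asynchronously and call the result AsySQN. Their analysis requires the step size to satisfy $\eta<1/(\sqrt2\,l\mu_2\tau)$. Here $l$ is the smoothness constant, $\tau$ bounds the delay, and $\mu_2$ bounds every inverse Hessian approximation. Their $\mu_2$ is exponential in the dimension and the memory. Sharper spectral bounds [5, 6] and safeguards [7] follow the same plan of ruling out large matrices in advance.

The experiments in [1] suggest that more is true, since asynchrony disturbs AsySQN much less than its first-order counterpart. An instability caused by delay produces a large displacement, and that displacement becomes the next correction pair. This leads to our question: *does BFGS repair the instability, so that the admissible step sizes are those of Newton's method under the same delays?*

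Two lines of work come close. For methods with fixed coefficients, stability under delay on quadratics is well understood [9, 10, 11]. For BFGS without delay, convergence without a line search is classical [12, 13, 14] and has explicit rates [15]. The asynchronous method DAve-QN [8] also needs no small step size, but its superlinear guarantee assumes accurate initial matrices. We know of no result that determines the stable step sizes when the matrix is learned from the delayed iteration itself.

**Table 1.** Guarantees for quasi-Newton methods with a constant step size.

| Work | Delays | Variance reduction | Restriction | Conclusion |
|---|---|---|---|---|
| [4, 5, 6] | | ✓ | step limited by a spectral bound | global, linear |
| [1] | ✓ | ✓ | $\eta<1/(\sqrt2\,l\mu_2\tau)$ | global, linear |
| [8] | ✓ | | accurate initial matrices | local, superlinear |
| Theorem 4.2 | ✓ | ✓ | Newton stable, no resonance | Newton's rate; global on quadratics, local otherwise |

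### 1.1. Contributions

We study AsySQN with full memory and exact correction pairs.

1. Without resonance, its delay margin on quadratics is exactly that of Newton's method, for every initial matrix (Theorem 4.2 and Corollary 4.3). A step size that depends only on the delay and the relative sampling variance suffices, also locally for nonquadratic problems (Corollary 4.4).
2. A resonance attracts an open set of starts when $\Theta>1$, in every dimension $d\ge2$ (Theorem 4.7). The mechanism is a rational deformation of the logistic map. Unlike the familiar failures of BFGS with a line search [19], this one occurs on a convex quadratic.
3. For $d=2$ and $0\ne\Theta<1$, almost every start converges at Newton's rate (Theorem 4.9). Thus increasing the step size can restore convergence.

Several ideas come from earlier work. Square summability of secant residuals is due to [12, 13]. Stabilization without identifying the parameters is a principle of adaptive control [16], where chaotic adaptation is also known [18]. Our resonance is an analogue of the loss of observability under periodic sampling [17].

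### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E$ for expectation. A subscript $+$ denotes the next epoch. A sequence $w_k$ converges *linearly* to $x^*$ if $\limsup_k k^{-1}\log\|w_k-x^*\|<0$. The constants $c,C>0$ may change from line to line.

## 2. Algorithm

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, with $d\ge2$. Let $x^*$ be the minimizer and $A=\nabla^2f(x^*)$. The average of the $f_i$ over a sample $S$ is $f_S$.

In each epoch, $P$ threads make $L$ atomic writes each. Number the $N=PL$ writes by $t=0,\dots,N-1$. Write $t$ uses the state $x_{D(t)}$ that its thread read, where $0\le D(t)\le t$. We call $D$ the *schedule* of the epoch.

**Algorithm 1.** Given $w_0$, $H_0\succ0$ and $\eta>0$, repeat for $k=0,1,\dots$

1. Set $x_0=w_k$ and let the threads perform
$$x_{t+1}=x_t-\eta H_k\big[\nabla f_{S_t}(x_{D(t)})-\nabla f_{S_t}(w_k)+\nabla f(w_k)\big],\qquad 0\le t<N.$$
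2. Set $w_{k+1}=x_N$, $s_k=w_{k+1}-w_k$ and $y_k=\nabla f(w_{k+1})-\nabla f(w_k)$.
3. If $s_k=0$, keep the matrix. Otherwise set
$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.\tag{1}$$

This is the framework of [1] with the full BFGS update, the latest-iterate option for $s_k$, and one full gradient per epoch. The pair uses all the data at no extra cost, because variance reduction already computes both gradients, as in [20].

By *asynchronous Newton* we mean the same inner loop with $H_k\equiv A^{-1}$.

## 3. Preliminaries

### 3.1. Definitions

The algorithm is unchanged by the substitution $x\mapsto A^{1/2}(x-x^*)$, $H\mapsto A^{1/2}HA^{1/2}$. We therefore assume $x^*=0$ and $A=I$. Put
$$G_k=H_k-I,\qquad R_k=\|G_ks_k\|/\|s_k\|,$$
with $R_k=0$ if $s_k=0$. Let $J$ be the smallest interval containing $1$ and the spectrum of $H_0$.

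A problem is *quadratic* if every $f_i$ is quadratic. It is *noiseless* if, in addition, all the $f_i$ have the same Hessian. The variance-reduced gradients are then exact.

Let $Z_t=\nabla^2f_{S_t}(0)-I$. The linearization of an epoch that starts at $w$ is
$$x_0=w,\qquad x_{t+1}=x_t-\eta H\big[x_{D(t)}+Z_t(x_{D(t)}-w)\big].\tag{2}$$
It is exact for quadratic problems. We write $x_N=\Psi_\omega(H)w$, where $\omega=(D,S_0,\dots,S_{N-1})$ is the *outcome* of the epoch.

Each schedule defines polynomials
$$p_{D,0}=1,\qquad p_{D,t+1}(h)=p_{D,t}(h)-h\,p_{D,D(t)}(h),\qquad p_D=p_{D,N}.$$
For noiseless problems, $\Psi_\omega(H)=p_D(\eta H)$.

Let $\mathcal D$ be the set of schedules that can occur. A *resonance* is a number $h>0$ such that $p_D(h)=1$ for every $D\in\mathcal D$. There are finitely many, since $p_{D,t}'(0)=-t$.

### 3.2. Assumptions

**Assumption 1.** The function $f$ is strongly convex, and each $f_i$ has a Lipschitz Hessian.

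**Assumption 2.** The schedules of the epochs are i.i.d. with support $\mathcal D$, and $t-D(t)\le\tau$. The samples are i.i.d. uniform subsets of a fixed size, independent of the schedules.

**Assumption 3.** We have $p_{D,t}(\eta)\ne1$ for all $D\in\mathcal D$ and $1\le t\le N$.

Assumptions 1 and 2 hold throughout, and they allow a single repeated schedule. Assumption 3 excludes finitely many step sizes.

Write $\Psi_k=\Psi_{\omega_k}(I)$ for the Newton matrix of epoch $k$. By the Furstenberg–Kesten theorem [21],
$$\Lambda:=\lim_k\tfrac1k\,\mathbb E\log\|\Psi_{k-1}\cdots\Psi_0\|\in[-\infty,\infty)$$
exists and is also the almost sure limit of $\frac1k\log\|\Psi_{k-1}\cdots\Psi_0\|$. It is the exponent of asynchronous Newton.

**Lemma 3.1.** *Let $\Pi_k$ be the orthogonal projector onto $s_k^\perp$. For a quadratic problem,*
$$G_{k+1}=\Pi_kG_k\Pi_k,\qquad \|G_{k+1}\|_F^2\le\|G_k\|_F^2-R_k^2,\tag{3}$$
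*and the spectrum of every $H_k$ lies in $J$. In general, both relations in (3) hold up to $O(\|w_k\|)$, uniformly for bounded $H_k$ and small $w_k$.*

*Proof.* For a quadratic, $y_k=s_k$, and (1) gives the identity. Also $\|\Pi_kG_k\Pi_k\|_F^2\le\|G_k\Pi_k\|_F^2=\|G_k\|_F^2-R_k^2$. The spectrum of $\Pi_kG_k\Pi_k$ lies in the convex hull of $0$ and the spectrum of $G_k$.

In general $\|w_{k+1}\|=O(\|w_k\|)$, so $y_k=s_k+O(\|w_k\|\|s_k\|)$. This changes (1) by $O(\|w_k\|)$. ∎

**Lemma 3.2.** *If $0<h\le1/(\tau+1)$, then $|p_{D,t}(h)|<1$ for all $t\ge1$. Hence this range contains no resonance, and Assumption 3 holds for $\eta$ in it.*

*Proof.* Dropping the first subscript, we have $p_{t+1}=(1-h)p_t-h^2\sum_{j=D(t)}^{t-1}p_{D(j)}$. The claim follows by induction from $1-h+h^2\tau<1$. ∎

## 4. Convergence Analysis

### 4.1. Schedules without resonance

BFGS sees only the net displacement of an epoch. The first lemma shows that if no possible displacement reveals an error in $H$, then the error has no effect.

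**Lemma 4.1.** *Let Assumption 3 hold. Let $H\succ0$, and suppose no eigenvalue of $\eta H$ is a resonance. If $(H-I)(\Psi_\omega(H)-I)w=0$ for every outcome $\omega$, then $\Psi_\omega(H)w=\Psi_\omega(I)w$ for every $\omega$.*

*Proof.* Fix $D$ and write $p_t=p_{D,t}$. Define polynomials $r_{j,t}=0$ for $t\le j$, $r_{j,j+1}=1$, and $r_{j,t+1}=r_{j,t}-h\,r_{j,D(t)}$ for $t>j$. With all polynomials evaluated at $\eta H$, (2) gives
$$x_t-w=(p_t-I)w-\eta\sum_{j<t}r_{j,t}HZ_j(x_{D(j)}-w).$$

Call $(t_1,\dots,t_i)$ a *chain* if $t_1<N$, $t_{j+1}<D(t_j)$ for $j<i$, and $D(t_i)>0$. Repeated substitution expresses $x_N-w$ as $(p_N-I)w$ plus one term for each chain:
$$(-\eta)^i\,r_{t_1,N}HZ_{t_1}\,r_{t_2,D(t_1)}HZ_{t_2}\cdots r_{t_i,D(t_{i-1})}HZ_{t_i}\,(p_{D(t_i)}-I)w.\tag{4}$$
These terms are multilinear in distinct sets of independent centered matrices, so they are orthogonal in $L^2$. This remains true after multiplication by $H-I$. Hence $H-I$ annihilates each term separately, for all samples.

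In particular, $(H-I)(p_D(\eta H)-I)w=0$ for every $D\in\mathcal D$. Since no eigenvalue is resonant, $Hw=w$.

Fix $D$ again. We show by induction on $i$ that if a chain of length $i$ exists, then $H$ fixes every vector $Z^{(1)}\cdots Z^{(i)}w$, where the $Z^{(j)}$ are possible values of $Z_t$.

Put $n_0=N$. While $n_{j-1}>0$, let $t_j^*$ maximize $D(t)$ over $t<n_{j-1}$, and put $n_j=D(t_j^*)$. Every chain satisfies $D(t_j)\le n_j$, by induction on $j$. So $(t_1^*,\dots,t_i^*)$ is a chain whenever one of length $i$ exists.

Every $t<n_{j-1}$ has $D(t)\le n_j\le t_j^*$, which gives $r_{t_j^*,n_{j-1}}\equiv1$. By the induction hypothesis, the term (4) of this chain is
$$(-\eta)^i\,(p_{n_i}(\eta)-1)\,HZ_{t_1^*}\cdots Z_{t_i^*}w .$$
The scalar factor is nonzero by Assumption 3, and $H$ is invertible. Thus $H-I$ annihilates $Z_{t_1^*}\cdots Z_{t_i^*}w$, which completes the induction.

It follows that no term of the expansion changes when $H$ is replaced by $I$. ∎

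**Theorem 4.2 (Main theorem).** *Let Assumption 3 hold, and suppose $\eta J$ contains no resonance.*

*(a) For a quadratic problem and every $w_0$, almost surely*
$$w_{k+1}=\Psi_kw_k+o(\|w_k\|)\qquad\text{and}\qquad\limsup_k\tfrac1k\log\|w_k\|\le\Lambda .$$

*(b) For a general problem, let $\Lambda<\Lambda'<0$ and $\alpha>0$. There are $r_0,C>0$ such that, whenever $\|w_0\|\le r_0$, with probability at least $1-\alpha$,*
$$\|w_k\|\le Ce^{\Lambda'k}\|w_0\|\quad\text{for all }k.$$

*Proof.* Enlarge $J$ slightly at both ends to a compact interval $J'\subset(0,\infty)$ such that $\eta J'$ contains no resonance. Let $\mathcal H$ be the compact set of symmetric matrices with spectrum in $J'$.

Fix $\Lambda'>\Lambda$. Choose an integer $K$ and $\varepsilon_1>0$ so that the i.i.d. variables
$$Y_j=\|\Psi_{jK+K-1}\cdots\Psi_{jK}\|+\varepsilon_1$$
satisfy $\mathbb E\log Y_j<K\Lambda'$. Take $\varepsilon>0$ so small that perturbing each of the $K$ factors by at most $2\varepsilon$ changes their product by at most $\varepsilon_1$.

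Call epoch $k$ *bad* if $w_k\neq0$ and
$$\max_\omega\|\Psi_\omega(H_k)w_k-\Psi_\omega(I)w_k\|\ge\varepsilon\|w_k\|.$$
This is determined before the epoch starts. By Lemma 4.1 and compactness, there is $\delta>0$ such that every bad epoch with $H_k\in\mathcal H$ has a possible outcome $\omega$ with
$$\|G_k(\Psi_\omega(H_k)-I)w_k\|\ge\delta\|w_k\|.\tag{5}$$

In case (a), put $T=\infty$. In case (b), let $T$ be the first $k$ with $\sum_{j\le k}\|w_j\|>r$, where $r$ is small. Lemma 3.1 gives $H_k\in\mathcal H$ for $k\le T$, and
$$\sum_{k<T}R_k^2\le\|G_0\|_F^2+1.\tag{6}$$
For $k<T$ we have $w_{k+1}=\Psi_{\omega_k}(H_k)w_k+O(r\|w_k\|)$, with no error term in case (a).

*Counting bad epochs.* There are finitely many outcomes, and $\|s_k\|\le C\|w_k\|$. So for small $r$, (5) shows that the conditional expectation of $R_k^2$ in a bad epoch before $T$ is at least a constant $c>0$. By (6), the number $\mathcal N$ of these epochs satisfies
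$$\mathbb E\mathcal N\le(\|G_0\|_F^2+1)/c .$$
In case (a), $\varepsilon$ can be arbitrarily small, so the first assertion follows.

*The rate.* For small $r$, an epoch before $T$ that is not bad satisfies $\|w_{k+1}-\Psi_kw_k\|\le2\varepsilon\|w_k\|$. A block of $K$ such epochs multiplies the norm by at most $Y_j$. Any other block multiplies it by at most $C^K\le(C^K/\varepsilon_1)Y_j$. Therefore, for $k\le T$,
$$\|w_k\|\le C_1^{1+\mathcal N}\,U\,e^{\Lambda'k}\|w_0\|,\qquad U=\sup_j\prod_{i<j}\big(Y_ie^{-K\Lambda'}\big).$$
The strong law of large numbers gives $U<\infty$ almost surely. Letting $\Lambda'\downarrow\Lambda$ proves (a).

In case (b), the law of $U$ and the bound on $\mathbb E\mathcal N$ do not depend on $w_0$. So there is a constant $C$ with $C_1^{1+\mathcal N}U\le C$ with probability at least $1-\alpha$. Take $r_0=r(1-e^{\Lambda'})/C$. On this event $\sum_{k\le T}\|w_k\|\le r$, which forces $T=\infty$. ∎

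**Corollary 4.3 (Delay margin).** *Consider a quadratic problem with no resonance, under Assumption 3. The following are equivalent:*

1. *Algorithm 1 converges linearly, almost surely, from every $w_0$ and every $H_0\succ0$.*
2. *Asynchronous Newton converges linearly, almost surely, from every $w_0$.*
3. *$\Lambda<0$.*

*For a noiseless problem, $\frac1k\log\|w_k\|\to\Lambda=\mathbb E\log|p_D(\eta)|$ on almost every run that does not hit $x^*$ exactly.*

*Proof.* By (3), $H_0=I$ gives $H_k\equiv I$, so 1 implies 2. Applying 2 to a basis gives 3, and Theorem 4.2 shows that 3 implies 1.

In the noiseless case, $\|w_{k+1}\|/\|w_k\|=|p_{D_k}(\eta)|+o(1)$. If no $p_D(\eta)$ vanishes, the strong law gives the limit. Otherwise $\Lambda=-\infty$, and the upper bound suffices. ∎

The relative sampling variance $\sigma^2=\|\mathbb EZ_t^2\|$ is affine invariant. It gives an explicit range of step sizes.

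**Corollary 4.4.** *If $\eta(\tau+1)\le1/16$, $\eta\sigma^2\le1/256$ and $\eta N\ge2$, then Assumption 3 holds and $\Lambda<-\log2$. Hence Theorem 4.2 gives $\|w_k\|=O(2^{-k})$, whatever the condition number.*

*Proof.* Assumption 3 follows from Lemma 3.2. Fix $D$ and a unit vector $w$, and put $H=I$ in (2):
$$x_{t+1}=(1-\eta)x_t+\eta(x_t-x_{D(t)})-\eta Z_t(x_{D(t)}-w).$$
Let $M=\max_t\|x_t\|_{L^2}\ge1$. The terms $Z_t(x_{D(t)}-w)$ are martingale differences of $L^2$ norm at most $2\sigma M$. Hence $\|x_t-x_{D(t)}\|_{L^2}\le M(\eta\tau+2\eta\sigma\sqrt\tau)$. Unrolling the recursion gives
$$\|x_t\|_{L^2}\le(1-\eta)^t+M\big(\eta\tau+2\eta\sigma\sqrt\tau+2\sigma\sqrt\eta\big)\le(1-\eta)^t+\tfrac7{32}M .$$
So $M\le32/25$ and $\|x_N\|_{L^2}\le e^{-2}+7/25<0.42$. It follows that $\mathbb E\|\Psi_{k-1}\cdots\Psi_0\|_F^2\le d\,(0.42)^{2k}$. Jensen's inequality finishes the proof. ∎

For the usual cautious initialization we can also bound the transient. The proof adapts the log-determinant argument of [15].

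**Proposition 4.5.** *Consider a noiseless problem with $\eta(\tau+1)\le1$ and $\kappa^{-1}I\preceq H_0\preceq I$. Let $\bar\rho=\max_D|p_D(\eta)|$ and $\bar\rho<\theta<1$. Then $\|w_k\|\le\kappa^{Cd}\theta^k\|w_0\|$ for all $k$, where $C$ depends only on $\eta$, $\mathcal D$ and $\theta$.*

*Proof.* By Lemma 3.1, $\kappa^{-1}I\preceq H_k\preceq I$. By Lemma 3.2 and $p_D'(0)=-N$, for $0<\lambda\le1$,
$$c\lambda\le1-p_D(\eta\lambda)\le C\lambda,\qquad p_D(\eta\lambda)^2\le\bar\rho^2+C(1-\lambda).$$
Consider an epoch with $w\neq0$, and put $\Delta=\log(s^TH^{-1}s/\|s\|^2)\ge0$. In an eigenbasis of $H$, the first bound gives
$$w^TH(I-H)w\le C\,s^T(H^{-1}-I)s\le C\Delta\,s^TH^{-1}s\le C\Delta\,w^THw .$$
The second bound then gives $w_+^THw_+\le(\bar\rho^2+C\Delta)\,w^THw$.

By (1), the matrix $H^{-1}H_+$ has $d-2$ eigenvalues equal to one. The other two have product $e^\Delta$ and sum $e^\Delta(1+s^THs/\|s\|^2)\le2e^\Delta$. Hence $H_+\preceq e^\Delta(1+\sqrt\Delta)H$, and
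$$w_+^TH_+w_+\le\theta^2e^{C\Delta}\,w^THw .$$
Finally, $\sum_{j<k}\Delta_j=\log(\det H_k/\det H_0)\le d\log\kappa$. Multiplying the inequalities proves the claim. ∎

### 4.2. Resonant schedules

From now on the problem is noiseless. The hypothesis on resonances cannot be dropped: if $w_0$ is an eigenvector of $\eta H_0$ with a resonant eigenvalue, then $w_k\equiv w_0$. Even so, BFGS prevents divergence.

**Proposition 4.6.** *If $|p_D(\eta)|<1$ for all $D\in\mathcal D$, then $f(w_k)$ has a finite limit for every $w_0$ and $H_0\succ0$.*

*Proof.* For $\lambda\in J$ and $p=p_D(\eta\lambda)$,
$$p^2-1\le-c(p-1)^2+C|\lambda-1|\,|p-1| .$$
Near $\lambda=1$ this follows from $p^2-1=-\frac{1+p}{1-p}(p-1)^2$. Elsewhere it holds because $p$ is bounded. Summing in an eigenbasis of $H_k$ gives
$$\|w_{k+1}\|^2-\|w_k\|^2\le-c\|s_k\|^2+CR_k\|s_k\|\|w_k\|\le C'R_k^2\|w_k\|^2 .$$
Since $\sum_kR_k^2<\infty$, the sequence $\|w_k\|^2$ converges. ∎

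One might expect this limit to be the minimum except from a null set of starts. That is false. Let $\mathcal D=\{D\}$ and $p=p_D$, and assume that Newton's factor $\rho=p(\eta)$ satisfies $|\rho|<1$. For a *simple* resonance $h_*$, meaning $p'(h_*)\neq0$, define
$$\gamma=\frac{1-\rho}{(h_*-\eta)\,p'(h_*)},\qquad \Theta=4\rho(\rho-\gamma),\qquad F(z)=\frac{z(1-z)}{(\rho-\gamma z)^2}.\tag{7}$$
In the limit $\gamma\to0$, $F$ is the logistic map with parameter $\rho^{-2}$.

The resonant eigenvalue of $G$ is $\nu_*=h_*/\eta-1\ne0$. For an eigenvalue $\nu$ of $G$, put
$$a=\frac{p(\eta+\eta\nu)-1}{1-\rho}.$$
If $\nu=\nu_*(1+\varepsilon)$, then $a=\varepsilon/\gamma+O(\varepsilon^2)$.

**Theorem 4.7 (Resonance trap).** *If $\Theta>1$, then in every dimension $d\ge2$ there is a nonempty open set of starts $(w_0,H_0)$ from which $w_k$ converges geometrically to a point other than $x^*$.*

*Proof.* Write $\rho-\gamma z=\rho(1-z)+(\rho-\gamma)z$. The two coefficients have the same sign, so this never vanishes on $[0,1]$. The inequality of arithmetic and geometric means gives $F\le1/\Theta$ there.

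Fix $z_2\in(1/\Theta,1)$. We have $F'(0)=\rho^{-2}>1$ and $F>0$ on $(0,z_2]$. So there is $z_1>0$ such that $F$ maps $[z_1,z_2]$ into its interior.

For small $\delta>0$, let $\mathcal U$ be the set of pairs $(w,H)$ with the following properties:

- $G$ has an eigenvalue $\nu=\nu_*(1+\varepsilon)$ with $0<\varepsilon<\delta^2$ and unit eigenvector $u$. Its other eigenvalues lie in $(-\delta,\delta)$.
- $w=\beta(u+\zeta)$ with $\beta\ne0$ and $0\neq\zeta\perp u$.
- The ratio $z=\varepsilon/(\gamma^2\|\zeta\|^2)$ lies in $(z_1,z_2)$.

This set is nonempty and open. We show that it is invariant. All implied constants below are independent of $\delta$, and $\|\zeta\|=O(\sqrt\varepsilon)=O(\delta)$.

*The step.* We have $s=-\beta(1-\rho)(\tilde\zeta-au)$, where
$$\tilde\zeta=\frac{(I-p(\eta H))\zeta}{1-\rho}=\zeta+O(\delta\|\zeta\|),\qquad\tilde\zeta\perp u .$$

*The new eigenvalue.* For $\varepsilon_+\in[0,\varepsilon]$, put $\nu_+=\nu_*(1+\varepsilon_+)$. Let $Q$ be the inverse of $\nu_+I-G$ on $u^\perp$, so that $Q=\nu_*^{-1}(I+O(\delta))$. Consider the equation
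$$(\nu-\nu_+)\,\tilde\zeta^TQ\tilde\zeta=a^2.\tag{8}$$
Its left side is $(\varepsilon-\varepsilon_+)\|\zeta\|^2(1+O(\delta))$, and its right side is $\varepsilon z\|\zeta\|^2(1+O(\delta))$. Since $z<z_2<1$, there is a solution in $(0,\varepsilon)$, and it satisfies
$$\varepsilon_+=\varepsilon\,(1-z+O(\delta)).\tag{9}$$

*The new eigenvector.* Put
$$\xi=\frac{\nu-\nu_+}{a}\,Q\tilde\zeta=\gamma z\,\zeta+O(\delta\|\zeta\|).$$
By (8), $u+\xi$ is orthogonal to $s$. Also
$$(G-\nu_+I)(u+\xi)=-\frac{\nu-\nu_+}{a}(\tilde\zeta-au)$$
is parallel to $s$. By (3), $u+\xi$ is therefore an eigenvector of $G_+$ with eigenvalue $\nu_+$. By Cauchy interlacing, the other eigenvalues of $G_+$ lie in $(-\delta,\delta)$.

*The new ratio.* Since $a=O(\|\zeta\|^2)$, we have $w_+/\beta=u+\rho\zeta+O(\delta\|\zeta\|)$. The number $\|\zeta_+\|$ is the tangent of the angle between this vector and $u+\xi$. Hence
$$\|\zeta_+\|=\big(|\rho-\gamma z|+O(\delta)\big)\|\zeta\| .$$
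Together with (9), this gives $z_+=F(z)+O(\delta)$. So $\mathcal U$ is invariant for small $\delta$.

Along an orbit in $\mathcal U$, (9) gives $\varepsilon_k\le(1-z_1/2)^k\delta^2$. Moreover $\|s_k\|\le C\sqrt{\varepsilon_k}\,\|w_k\|$. Thus the steps decay geometrically, and their total length is at most $C\delta\|w_0\|$. For small $\delta$ the limit is not $0$. ∎

To prove that the threshold is sharp, we first study $F$ below it. We use the classical fact that maps $t\mapsto c_1t-c_2/t$ preserve the family of Cauchy laws [22].

**Lemma 4.8.** *Let $|\rho|<1$ and $0\ne\Theta<1$. The set $\{z\in[0,1]:F(z)\le1\}$ consists of two disjoint closed intervals, and $F$ maps each diffeomorphically onto $[0,1]$. For some $K$, the $2^K$ inverse branches $\psi$ of the iterate $F^K$ satisfy $\sum_\psi\sup|\psi'|\le1/4$.*

*Proof.* Put $\rho'=\rho-\gamma$ and $b=1-\max(\Theta,0)>0$. Both $\rho$ and $\rho'$ are nonzero. Use the coordinate $t>0$ given by $z=1/(1+t^2)$. Then $1/F(z)=(\rho t+\rho'/t)^2$, so
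$$t_+^2=q(t)^2-b,\qquad q(t)=|\rho|t-|\rho'|/t .$$
The map $q$ is an increasing diffeomorphism from $(0,\infty)$ onto $\mathbb R$, and $F\le1$ means $q^2\ge b$. Also $F'(0)=\rho^{-2}$ and $F'(1)=-(\rho')^{-2}$. This proves the first assertion.

Since $|\rho|<1$, we can choose $c>0$ such that $c_1=|\rho|c+|\rho'|/c$ satisfies $c^2=c_1^2+b$. Let $\pi$ be the finite measure $c\,dt/(t^2+c^2)$.

For $v>0$, the solutions of $q(t_1)=v$ and $q(t_2)=-v$ satisfy $t_1-t_2=v/|\rho|$ and $t_1t_2=|\rho'/\rho|$. Hence
$$\pi\{|q|\le v\}=\arctan(t_1/c)-\arctan(t_2/c)=\arctan(v/c_1).$$
So the image of $\pi$ under $t\mapsto t_+$ has density
$$\frac{c_1}{t_+^2+c^2}\cdot\frac{t_+}{\sqrt{t_+^2+b}} .$$
Therefore $\pi(F^{-1}B)\le(c_1/c)\,\pi(B)$ for every Borel set $B\subset[0,1]$, and $c_1/c<1$.

In the coordinate $z$, the density of $\pi$ is bounded below. So the images of the inverse branches of $F^j$ have total length at most $C(c_1/c)^j$. These bounds are summable in $j$, and $\log|F'|$ is Lipschitz on the two intervals. The chain rule then gives $\sup|\psi'|\le C\inf|\psi'|$ for inverse branches of every order. Consequently $\sum_\psi\sup|\psi'|\le C(c_1/c)^K$. ∎

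**Theorem 4.9 (Sharpness in the plane).** *Let $d=2$ and $|\rho|<1$. Suppose every resonance is simple and has $0\ne\Theta<1$. Then, for Lebesgue-almost every $(w_0,H_0)$, we have $w_{k+1}=\rho w_k+o(\|w_k\|)$. In particular, $w_k\to x^*$.*

*Proof.* If there is no resonance, then $\|(p(\eta H_k)-I)^{-1}\|$ is bounded. Thus $\|G_kw_k\|\le CR_k\|w_k\|=o(\|w_k\|)$, and the claim follows. So assume a resonance exists. Then $\rho\ne0$.

*Reduction to a rational map.* After one update, there is a positively oriented orthonormal basis with $Ge_1=0$ and $Ge_2=\nu e_2$. Write $w=\beta(\zeta e_1+e_2)$ and $\hat p=1+(1-\rho)a$. Then $w_+=\beta(\rho\zeta e_1+\hat pe_2)$. The next basis vectors are proportional to $\zeta e_1-ae_2$ and $ae_1+\zeta e_2$. By (3),
$$\zeta_+=\frac{\rho\zeta-\hat pa/\zeta}{1+a},\qquad\nu_+=\frac{\nu\,\zeta^2}{\zeta^2+a^2}.\tag{10}$$

In the coordinates $(1/\zeta,\nu)$, the Jacobian determinant at $1/\zeta=0$ is $(1+a)/\rho$, which is not identically zero. The first step, $(w_0,H_0)\mapsto(\zeta_1,\nu_1)$, is also rational, and it restricts to (10) when $\det G_0=0$. Both maps are therefore submersions almost everywhere, so preimages of null sets are null. We discard the starts for which some $\zeta_k$ is zero, infinite or undefined, or some $\nu_k$ is resonant.

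By (10), $\nu_k$ moves monotonically toward zero and has a limit $\nu_\infty$. If $\nu_\infty=0$, then $H_k\to I$ and the claim holds. If $\nu_\infty$ is nonzero and not resonant, then $a_k$ stays away from zero. Since $\nu_{k+1}/\nu_k\to1$, we get $|\zeta_k|\to\infty$, and the claim holds again.

*A resonant limit.* It remains to treat $\nu_k=\nu_*(1+\varepsilon_k)$ with $0<\varepsilon_k\downarrow0$. The function $g(\varepsilon)=\varepsilon/a$ is smooth near zero, with $g(0)=\gamma$. Put $z=a^2/(\varepsilon\zeta^2)$. Then (10) becomes
$$\varepsilon_+=\varepsilon\,\frac{1-z}{1+\varepsilon z},\qquad z_+=\frac{g(\varepsilon)^2(1+a)^2}{g(\varepsilon_+)^2(1+\varepsilon z)}\cdot\frac{z(1-z)}{(\rho-\hat p\,g(\varepsilon)z)^2}.\tag{11}$$
Positivity of every $\varepsilon_k$ forces $z_k\in(0,1)$. Say that a point *survives* if its orbit under (11) keeps $z\in[0,1]$. It suffices to show that the survivors in some strip $[0,1]\times[0,\bar\varepsilon]$ form a null set.

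Call a $C^1$ graph $\varepsilon=\phi(z)$ over $[0,1]$ *admissible* if $0\le\phi\le\bar\varepsilon$ and $|\phi'|\le\delta$. Take $\delta$ and $\bar\varepsilon$ small. On such a graph, $z_+$ vanishes at $z=0$ and $z=1$. It is $C^1$-close to $F$ near the two intervals of Lemma 4.8, and it exceeds one elsewhere. So exactly two arcs survive one step, and each maps onto a $C^1$-small graph over $[0,1]$.

Repeat this $K$ times. We obtain $2^K$ arcs whose inverse branches $\tilde\psi$ are $C^1$-close to those of $F^K$. Hence $\sum\sup|\tilde\psi'|\le1/2$.

Along each arc, (11) gives $\varepsilon_K=\phi(z)V(z)$, where $0\le V\le1$ and $|V'|\le C_K$. The image graph therefore has slope at most $(\delta+C_K\bar\varepsilon)/2$. It is admissible once $\bar\varepsilon\le\delta/C_K$.

Let $m$ be the supremum, over admissible graphs, of the measure of the surviving values of $z$. We have shown that $m\le m/2$, so $m=0$. Horizontal segments are admissible, and Fubini's theorem completes the proof. ∎

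**Remark 4.10 (Step size).** As $\eta\to0$, we have $\rho\to1$, $\gamma\to0$ and $\Theta\to4$. So a simple resonance is a trap for every small step size. The trap moves with $\eta$, since it needs an eigenvalue of $H_0$ near $h_*/\eta$. It does not contradict theorems that choose $\eta$ after bounding the matrices.

**Remark 4.11 (Initialization).** If the initial matrix is the identity in the original coordinates, as in [1], then its normalized form is $A$. Theorem 4.7 then gives an open set of Hessians and starting points on which the method stalls.

## 5. Examples

### 5.1. Repeated schedules

**Lockstep.** Suppose all threads read together and then all write. Then $p(h)=(1-Ph)^L$. For odd $L$ there is no resonance. For even $L$ the only one is $h_*=2/P$, and $0<\gamma<1/L$ when $\eta<1/P$.

For even $L$ and such $\eta$, the trap exists if $\rho\ge\frac12+\frac1L$. In the plane, almost every start converges if $\rho\le\frac12$ and $\rho\ne\gamma$. For long epochs, the threshold is therefore the step size at which Newton's method halves the error per epoch.

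**Round robin.** Here $\tau=P-1$ and $D(t)=\max(0,t-\tau)$. The recursion $x_{t+1}=x_t-\eta x_{t-\tau}$ is asymptotically stable exactly when $0<\eta<2\sin\frac{\pi}{4\tau+2}$ [9]. For such $\eta$, we have $|\rho|<1$ once $L$ is large.

For every $P$ and every even $L$ there is a simple resonance. Indeed, the recursion shows that $p(-h)$ is the independence polynomial of the graph joining writes at distance at most $\tau$. This graph is claw-free, so the polynomial has only real roots [23]. Its degree is $L$. To the right of its largest root, $p$ therefore increases from $0$ to $\infty$ with positive derivative.

For $P=L=2$ we get $p(h)=(1-h)(1-3h)$, $h_*=4/3$ and $\gamma=3\eta/4$. Table 2 evaluates (7). In its last row, the method stalls from the identity matrix on a quadratic whose condition number is close to $2$.

**Table 2.** Two threads with two writes each. Newton's method converges in every row.

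| $\eta$ | $\rho$ | $\Theta$ | $h_*/\eta$ | Algorithm 1 |
|---|---|---|---|---|
| $1/10$ | $0.63$ | $1.3986$ | $40/3$ | stalls from an open set |
| $1/5$ | $0.32$ | $0.2176$ | $20/3$ | converges from almost every start if $d=2$ |
| $2/3$ | $-1/3$ | $10/9$ | $2$ | stalls from an open set |

### 5.2. Irregular schedules

Let $P\ge2$ and $\tau\ge1$, and suppose every interleaving with delay at most $\tau$ has positive probability. The schedule without overlaps has polynomial $(1-h)^N$, so the only candidate resonance is $h=2$. The schedule in which only the first two writes overlap has polynomial $(1-2h)(1-h)^{N-2}$, which equals $\pm3$ there. Hence there is no resonance, and Theorem 4.2 applies to every initial matrix. A single thread with even $L$ can stall, so irregular timing removes a failure of the sequential method.

## 6. Conclusion

One BFGS pair per epoch gives an asynchronous variance-reduced method the delay margin and asymptotic rate of Newton's method, provided the schedule has no resonance. A repeated schedule can hide a mode from the pairs. The update can then drive that mode to the edge of stability and leave it there. In the plane, the threshold for this trap is $\Theta=1$.

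The results concern full memory, exact pairs and the latest iterate. They do not cover the limited-memory, subsampled or averaged variants of [1]. We bounded the transient explicitly only in Proposition 4.5, and we proved the trap only for noiseless problems with a repeated schedule. The threshold for $d\ge3$, where several resonances can interact, remains open.
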